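\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\T}{\mathcal{T}}

\begin{document}
\title{An Approximation Scheme for Joint Slice Selection and Edge Resource Management with ETH-Tight Dependence on Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a sliced edge computing system the operator selects an access point, an edge cloud and a slice for every offloaded task, and shares out the radio and computing resources. Jo\v{s}ilo and D\'an gave a $2.62$-approximation for minimizing the total completion time of $N$ devices in such a system. In this paper we give a deterministic $(1+\eps)$-approximation for arbitrary wireless rates. Its running time is $(1/\eps)^{O(w+k)}$ times a fixed polynomial. Here $w$ is the treewidth of the graph of usable links, and $k$ is at most the number of cloud--slice pairs and is $O(\log N)$ if $\eps$ and the number of slices are fixed. We show that the exponent cannot be made sublinear in $w$ unless the Exponential Time Hypothesis (ETH) fails. The algorithm rests on a general method for pruning dynamic programs, in which prices keep rounding errors from accumulating. For a fixed number of slices we obtain polynomial time approximation schemes in two settings: link graphs that exclude a fixed minor, and three-dimensional networks with boundedly many access point types, rates that vary slowly with the access point's position, and a polynomially bounded ratio of link lengths.
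\end{abstract}

\section{Introduction}
Network slicing divides the radio and computing resources of a mobile network into logical networks, each suited to a class of applications. When it is combined with edge computing, the completion time of a task depends on the access point, the edge cloud and the slice that serve it, and on how these are shared. Jo\v{s}ilo and D\'an~\cite{JD} formulated the optimization of these choices as the \emph{Joint Slice Selection and Edge Resource Management} (JSS-ERM) problem. They proved it NP-hard, derived a square root rule for sharing the resources, and showed that the equilibria of an associated congestion game are within a factor $2.62$ of the optimum.

This leaves open when, and at what computational price, the remaining factor can be removed. In general it cannot, as JSS-ERM contains an APX-hard load balancing problem~\cite{AERW}. Wireless links are local, however, which suggests cutting the network into parts and using dynamic programming. The obstacle is that a dynamic program has to remember the load of every resource on a cut. Classical rounding keeps $\mathrm{poly}(n/\eps)$ values per load on inputs of size $n$~\cite{HS}. The best general technique we know of keeps $\mathrm{poly}(\eps^{-1}\log n)$ values~\cite{Lampis}, because rounding errors add up over the levels of the recursion. For JSS-ERM this matters. Edge clouds of different capacities alone give rise to logarithmically many loads that cross every cut, and these techniques then take superpolynomial time.

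In this paper we remove the dependence on $n$ from the base of the exponential, and make three contributions. First, we give a deterministic approximation scheme for JSS-ERM with arbitrary rates whose running time is $(1/\eps)^{O(w+k)}$ times a fixed polynomial. Here $w$ is the treewidth of the link graph and $k$ accounts for the edge clouds and slices. We show that the linear dependence of the exponent on $w$ is optimal under ETH. Second, we prove the underlying result for any sum of Lipschitz functions of additive loads. The error is additive and proportional to a bound on the total load, subject to a condition on the largest individual contributions. Third, for a fixed number of slices we derive polynomial time approximation schemes for link graphs that exclude a fixed minor, and for arbitrarily dense three-dimensional networks with boundedly many access point types, slowly varying rates and a polynomial ratio of link lengths.

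Section~\ref{sec:model} recalls the system model, and Section~\ref{sec:problem} states the problem and the results. Section~\ref{sec:dp} develops the pruning method and Section~\ref{sec:scheme} applies it. Section~\ref{sec:related} reviews related work, and Section~\ref{sec:conclusion} concludes.

\section{System Model}\label{sec:model}
We use the model of~\cite{JD}. There are $N$ wireless devices (WDs), $A$ access points (APs), $C$ edge clouds (ECs) and $S$ slices. WD $i$ has one task. It either executes the task locally, in time $0<T_i<\infty$, or offloads it through an AP $a$ to an EC $c$ in a slice $s$. We write $\mathbf d$ for the vector of these decisions. All input numbers are rational, and $|I|$ is the length of the input.

\subsection{Communication Resources}
The task of WD $i$ has $D_i>0$ bits of input, and the physical rate of WD $i$ at AP $a$ is $R_{i,a}\ge0$. Slice $s$ receives a fraction $b_a^s$ of AP $a$, and it gives a fraction $\phi_{i,a}^s$ of this to WD $i$. A pair $(i,a)$ with $R_{i,a}>0$ is a \emph{link}, and the \emph{link graph} is the bipartite graph of all links. The rates of the links are arbitrary unless stated otherwise.

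\subsection{Computing Resources}
In slice $s$ the task of WD $i$ requires $L_{i,s}>0$ instructions, and EC $c$ has capability $F_c^s\ge0$. WD $i$ receives a fraction $\phi_{i,c}^s$ of this capability.

\subsection{Cost Model}
The completion time of a WD $i$ with decision $(a,c,s)$ is
\begin{equation}\label{eq:time}
\frac{D_i}{b_a^s\phi_{i,a}^sR_{i,a}}+\frac{L_{i,s}}{\phi_{i,c}^sF_c^s}.
\end{equation}
The system cost is the sum of the completion times of all WDs.

\section{Problem Formulation}\label{sec:problem}
The JSS-ERM problem asks for decisions and nonnegative fractions of minimum system cost. The constraints are $\sum_sb_a^s\le1$, $\sum_i\phi_{i,a}^s\le1$ and $\sum_i\phi_{i,c}^s\le1$, and that (\ref{eq:time}) is at most $T_i$ for every offloading WD.

We call the APs and the pairs $(c,s)$ \emph{resources}. Every WD $i$ has two \emph{jobs}. Its transmission job has size $\sqrt{D_i/R_{i,a}}$ on AP $a$, and its execution job has size $\sqrt{L_{i,s}/F_c^s}$ on $(c,s)$. We write $q_{j,r}$ for the size of job $j$ on resource $r$. It is infinite if the denominator vanishes or the resource is of the wrong kind. The \emph{load} $Q_r$ is the total size of the jobs that $\mathbf d$ places on $r$, and
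\begin{equation}\label{eq:cost}
\cost(\mathbf d)=\sum_rQ_r^2+\sum_{i\text{ local}}T_i.
\end{equation}
The next lemma is the square root rule of~\cite{JD}, supplemented by a step that enforces the delay constraints.

\begin{lemma}\label{lem:sqrt}
The optimum of JSS-ERM is $\min_{\mathbf d}\cost(\mathbf d)$. Given $\mathbf d$ and rational upper bounds on the sizes, one can compute in polynomial time a feasible solution whose system cost is at most (\ref{eq:cost}), evaluated with these upper bounds.
\end{lemma}
\begin{proof}
The overall fractions of a resource sum to at most one. By the Cauchy--Schwarz inequality its jobs thus take total time at least $Q_r^2$.

Conversely, let $q$ denote the sizes or upper bounds on them, and give job $j$ the fraction $q_{j,r}/Q_r$ of its resource. At an AP this is realized by letting $b_a^s$ be the sum of these fractions within slice $s$. Job $j$ then takes time at most $q_{j,r}Q_r$. While the sum of these two bounds exceeds $T_i$ for some WD $i$, let that WD compute locally. Removing a job saves $2q_{j,r}Q_r-q_{j,r}^2\ge q_{j,r}Q_r$, so (\ref{eq:cost}) decreases. After at most $N$ such steps all constraints hold.
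\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $0<\eps\le1/2$, let $w$ be the treewidth of the link graph, and let
\[
k=\min\{CS,\ S\eps^{-3}\log_2(2N)\}.
\]
A deterministic algorithm computes a feasible $(1+\eps)$-approximate solution of JSS-ERM in time $(1/\eps)^{O(w+k)}|I|^{O(1)}$. The constants are absolute.
\end{theorem}

For fixed $S$ and $\eps$ the running time is thus polynomial whenever $w=O(\log N)$, for any number of ECs of any capabilities. The method also applies to networks of large treewidth.

\begin{theorem}\label{thm:ptas}
Fix $S$ and $\eps>0$. A feasible $(1+\eps)$-approximate solution can be computed deterministically in the following cases.

(a) The link graph excludes a fixed minor. The running time is polynomial in $|I|$.

(b) The WDs and APs have given positions in $\mathbb R^3$, all links have length in $[1,\Lambda]$, and the APs are divided into a fixed number of given types. For a fixed $\alpha\ge1$, every link $(i,a)$ and every AP $a'$ of the same type as $a$ satisfy
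\begin{equation}\label{eq:regular}
R_{i,a'}\ge\Big(1-\alpha\frac{\dist(a,a')}{\dist(i,a)}\Big)R_{i,a}.
\end{equation}
The running time is polynomial in $|I|$ and $\Lambda$.
\end{theorem}

Both theorems are proved in Section~\ref{sec:proofs}.

\subsection{Problem Complexity}
We first show that the exponent in Theorem~\ref{thm:main} has the right order in $w$.

\begin{theorem}\label{thm:hard}
Unless ETH fails, no algorithm computes $(1+\eps)$-approximate solutions of JSS-ERM in time $f(w)(|I|/\eps)^{o(w)}$ for a computable function $f$. This holds even if $C=S=1$, the link graph is planar, and every WD has at most two links.
\end{theorem}
\begin{proof}
We reduce from Grid Tiling. Every cell of an $h\times h$ grid has a set of tiles from $\{1,\dots,p\}^2$. One tile per cell is to be chosen so that vertical neighbors agree in the first coordinate and horizontal neighbors in the second. Under ETH this cannot be decided in time $f(h)p^{o(h)}$~\cite[Ch.~14]{Cygan}.

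Create one AP per cell, and properly color the grid edges with $0,1,2,3$. For an edge of color $\chi$ create $p$ \emph{edge WDs}, linked to its two endpoints and of size $(p+1)^\chi$ on both. The edge \emph{carries} $x$ if $x$ of these WDs use its upper or left endpoint and the others use its other endpoint.

Let $\Theta=3(p+1)^4$. For a cell and one of its tiles, let $z<\Theta/3$ be the load that the cell receives when all its edges carry the relevant coordinate of the tile. Create a \emph{tile WD} of size $\Theta-z$ that is linked to this cell only. A WD of size $q$ has local time $2\Theta q$ if it is a tile WD, and $2\Theta q+1$ otherwise. All execution jobs have size $1/(2N)$ on the single computing resource.

Then (\ref{eq:cost}) is the sum of a known constant $C_0$, of $\sum_a(Q_a-\Theta)^2$, of the number of local edge WDs, and of a term in $[0,1/4]$. A load equals $\Theta$ only if the AP serves exactly one tile WD. By uniqueness of the expansion in base $p+1$, the load from every incident edge then matches that tile. Hence the optimum is at most $C_0+1/4$ if a tiling exists, and at least $C_0+1$ otherwise. The choice $1/\eps=2\sum_iT_i=(hp)^{O(1)}$ separates the two cases. The link graph is planar and has treewidth $O(h)$.
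\end{proof}

\section{Dynamic Programming with Load Prices}\label{sec:dp}
This section is independent of the network model. A \emph{counter program} consists of $n$ \emph{agents} and a set of \emph{counters}, each counter having a nonempty set of agents. Every agent has an explicit list of \emph{options}. An option has a rational cost and adds a nonnegative rational amount to each counter of the agent. A solution $x$ selects one option per agent, and $X_g(x)$ is the resulting value of counter $g$.

The counters are partitioned into groups, and the counters in a group have the same agents. Each group has a function of its values that can be evaluated in polynomial time. The objective $\Phi(x)$ is the sum of the option costs and of these functions. The program is \emph{$\kappa$-Lipschitz} if all functions are $\kappa$-Lipschitz in the $\ell_1$ norm. No convexity is assumed.

The \emph{traffic} of $x$ is $\sum_gX_g(x)$, and $t_e$ is the largest traffic of an option of agent $e$. A \emph{decomposition} is a rooted binary tree whose leaves are the agents. We write $\T_v$ for the set of agents below node $v$. The decomposition has \emph{width} $m\ge1$ if, for every $v$, at most $m$ counters have agents both inside and outside $\T_v$.

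\begin{theorem}\label{thm:dp}
Consider a $1$-Lipschitz counter program with a given decomposition of width $m$. Let $0<\delta\le1/2$, and let $V>0$ be a given number with $\sum_et_e\le mV$. In time $(1/\delta)^{O(m)}$ times a fixed polynomial in the input length, a deterministic algorithm computes a solution $x$ such that
\[
\Phi(x)\le\Phi(x^*)+\delta V
\]
for every solution $x^*$ of traffic at most $V$.
\end{theorem}

The usual approach sorts partial solutions into buckets by their rounded counter values and keeps one per bucket. We use much coarser buckets, but keep one partial solution per bucket and per vector of prices on the counters. In the analysis we turn $x^*$ step by step into a solution that the algorithm has kept. Whenever a counter has drifted upwards we raise its price, and whenever it has drifted downwards we lower it.

\subsection{Prices}
We may assume that $1/\delta$ is an integer. A \emph{price} is a multiple of $\delta$ in $[-2,2]$. The loss in the following lemma depends neither on the number of steps nor on their total length.

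\begin{lemma}\label{lem:price}
For every $u>0$ there is a rule that selects a price $\mu_t$ from the earlier steps $\Delta_1,\dots,\Delta_{t-1}$ and has the following property. Suppose that $|\Delta_t|\le u$ for all $t$, and that there are $y_t\ge0$ with
\begin{equation}\label{eq:interval}
\sum_{t\in J}\Delta_t\ge-u-\sum_{t\in J}y_t
\end{equation}
for every interval $J$. Then
\[
\sum_t\mu_t\Delta_t\ge2\Big|\sum_t\Delta_t\Big|-5\delta\sum_ty_t-\frac{23u}{\delta}.
\]
\end{lemma}
\begin{proof}
Let $s_t=\Delta_1+\dots+\Delta_t$. We keep an integer level $k_t\in[-2/\delta,2/\delta]$ with $k_0=0$, and set $\mu_t=\delta k_{t-1}$. The level rises by one if $s_t\ge3u(k_{t-1}+1)$ and falls by one if $s_t\le3u(k_{t-1}-1)$, unless it would leave its range. By induction, $s_t<3u(k_t+1)$ except at the top level, and $s_t>3u(k_t-1)$ except at the bottom level. Moreover, $|s_t-3uk_t|\le u$ whenever the level changes.

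Between a fall and the preceding change, or time zero, $s_t$ thus decreases by at least $2u$. By (\ref{eq:interval}) there are at most $Y/u$ falls, where $Y=\sum_ty_t$. Hence there are at most $2Y/u+2/\delta$ changes. At each change
\[
(k_t-k_{t-1})s_t\le\tfrac32u(k_t^2-k_{t-1}^2)+\tfrac52u.
\]
Let $\bar k$ and $\bar s$ be the final values. Summation by parts gives
\begin{align*}
\sum_t\mu_t\Delta_t&=\delta\bar k\bar s-\delta\sum_t(k_t-k_{t-1})s_t\\
&\ge\delta\bar k\bar s-6u/\delta-5\delta Y-5u.
\end{align*}
If $|\bar k|=2/\delta$ then $\delta\bar k\bar s=2|\bar s|$. Otherwise $|\bar s|\le6u/\delta$, and $\delta\bar k\bar s\ge0\ge2|\bar s|-12u/\delta$.
\end{proof}

\subsection{Hierarchies and Replacements}
A \emph{piece} is a nonempty set $\T_v$ or $\T_v\setminus\T_{v'}$, with $v'$ below $v$. It is \emph{composite} if it has more than one agent. Its \emph{boundary} $\partial P$ consists of the counters with agents both inside and outside $P$, so $|\partial P|\le2m$. The following splitting argument is standard, cf.~\cite{BH}.

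\begin{lemma}\label{lem:split}
Given nonnegative weights on its agents, a composite piece can be partitioned into between two and five pieces, such that every composite part has at most half of the weight. Furthermore, among disjoint pieces at most one has agents both inside and outside a given $\T_x$.
\end{lemma}
\begin{proof}
If all weights are zero, use unit weights. Call a node heavy if more than half of the weight lies below it. The heavy nodes below $v$ form a path that ends at some node $z$. A piece $\T_v$ is split into $\T_v\setminus\T_z$ and the subtrees of the children of $z$, or $\{z\}$ if $z$ is a leaf.

For $\T_v\setminus\T_{v'}$, let $y$ be the lowest heavy ancestor of $v'$. Let $y'$ be its child towards $v'$, and $y''$ its other child. Take $\T_v\setminus\T_y$, $\T_{y'}\setminus\T_{v'}$ and $\T_{y''}$, and split the last as before if $y''$ is heavy. Empty sets are omitted.

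Now suppose that two disjoint pieces $P$ and $P'$ have agents on both sides of $\T_x$. Their top nodes are ancestors of $x$, so we may assume that $P=\T_v\setminus\T_{v'}$ and $P'\subseteq\T_v$. Then $P'\subseteq\T_{v'}$, which forces $\T_x\subseteq\T_{v'}$. Thus $P$ has no agent in $\T_x$, a contradiction.
\end{proof}

A \emph{hierarchy} is obtained by recursively partitioning the set of all agents into pieces, down to single agents. The \emph{class} $\Gamma(U)$ of a piece $U$ consists of the counters for which $U$ is the smallest piece of the hierarchy containing all their agents. Every counter in $\partial P$ belongs to the class of a proper ancestor $U$ of $P$. We write $d(P,U)$ for the number of levels between them.

For a partial solution on $P$, let $\Phi_P$ be its option costs plus the functions of the groups whose agents all lie in $P$. Our algorithms compute a \emph{table} of partial solutions for every piece. The table of a single agent is its list of options. A \emph{candidate} for a composite piece combines one table entry from each child.

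We analyze the tables by a \emph{replacement process}. Start from $x^*$ and visit the pieces in depth-first post-order. On visiting a composite piece $P$, the current solution restricts to a candidate for $P$. Replace this candidate by an entry of the table of $P$. Let $\Delta\Phi_P$ be the resulting change of $\Phi_P$, and let $\Delta_{P,g}$ be the change of $X_g$ for $g\in\partial P$. We set $\Delta_{P,g}=0$ in all other cases.

The final solution $x$ is in the table of the root. For a $\kappa$-Lipschitz program it satisfies
\begin{equation}\label{eq:account}
\Phi(x)\le\Phi(x^*)+\sum_P\Delta\Phi_P+\kappa\sum_g\Big|\sum_P\Delta_{P,g}\Big|.
\end{equation}
Indeed, a counter $g\in\Gamma(U)$ changes by $\sum_P\Delta_{P,g}$ before $U$ is visited. From then on every change of its function is part of some $\Delta\Phi_P$, as is every change of an option cost.

\subsection{Programs with Few Agents}
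If the agents are few, we can guess a hierarchy that is balanced for the unknown solution $x^*$.

\begin{proposition}\label{prop:few}
Consider a $2$-Lipschitz program with $\nu$ agents, a decomposition of width $m$, and a number $V>0$. In time $2^{O(\nu^2)}(1/\delta)^{O(m)}$ times a fixed polynomial in the input length one can compute $x$ with $\Phi(x)\le\Phi(x^*)+O(\delta V)$ for every $x^*$ of traffic at most $V$.
\end{proposition}
\begin{proof}
\emph{Algorithm.} Try all hierarchies with between $2$ and $25$ children per composite piece. For every composite $U$, try all numbers $V_U\in\{V/\nu,2V/\nu,\dots,V\}$. There are $\nu^{O(\nu)}$ guesses, and we return the best solution found.

For a partial solution $y$ on $P$ and a proper ancestor $U$, let $y(U)$ be the traffic of $y$ on $\Gamma(U)$. Define
\[
\beta_P(y)=\sum_U2^{d(P,U)}\frac{y(U)}{V_U},\qquad\zeta=\frac{V}{\nu^32^\nu},
\]
and, for $g\in\partial P\cap\Gamma(U)$,
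\[
u_g=\delta^2V_U/m,\qquad\tau_{P,g}=2^{-d(P,U)}u_g.
\]
The \emph{bucket} of $y$ consists of the numbers $\lfloor X_g(y)/\tau_{P,g}\rfloor$ for $g\in\partial P$, and $\lfloor y(U)/\zeta\rfloor$ for the proper ancestors $U$. The table of a composite piece $P$ is computed as follows.
\begin{enumerate}
\item Form all candidates $y$ with $\beta_P(y)\le5$.
\item For every nonempty bucket and every price vector $\mu$ on $\partial P$, keep one candidate in that bucket which minimizes $\Phi_P(y)+\sum_{g\in\partial P}\mu_gX_g(y)$.
\end{enumerate}
If $\beta_P(y)\le5$, then $\sum_{g\in\partial P}X_g(y)/\tau_{P,g}\le5m/\delta^2$ and $y(U)\le5V$. There are therefore $(1/\delta)^{O(m)}2^{O(\nu^2)}$ buckets, which gives the running time.

\emph{The right guess.} We construct it from the top down. Once $U$ has been partitioned, $\Gamma(U)$ is determined. Let $V_U$ be the traffic of $x^*$ on $\Gamma(U)$, rounded up to a positive multiple of $V/\nu$. Then $\sum_UV_U\le2V$.

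The quantity $\beta_P(x^*)$ is a sum over the agents of $P$. Use its terms as weights, and partition $P$ by two rounds of Lemma~\ref{lem:split}. A composite child $P'$ then has $\beta_{P'}(x^*)\le\beta_P(x^*)/2+2$, where the last term accounts for $\Gamma(P)$. By induction, $\beta_P(x^*)\le4$ for every composite $P$.

\emph{Replacements.} At $P$ we replace the current candidate by the entry kept for its bucket and for the current prices. The price of $g$ is given by Lemma~\ref{lem:price}, with $u=u_g$ and the steps $\Delta_{P,g}$ in post-order.

The required entry exists. Fewer than $\nu$ replacements took place inside $P$, and each changed every $y(U)$ by less than $\zeta$. Hence the current candidate has
\[
\beta_P\le4+\nu\cdot2^\nu\cdot\frac{\nu\zeta}{V/\nu}=5.
\]

We next verify the assumptions of Lemma~\ref{lem:price}. We have $|\Delta_{P,g}|\le\tau_{P,g}$, and these bounds sum to at most $u_g$ along any chain of nested pieces. When a single agent is visited, let $y_t$ be its contribution to $g$ in $x^*$. Otherwise let $y_t=0$.

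Consider an interval $J$ of the post-order. Call a piece in $J$ complete if all its descendants are in $J$. The steps within a maximal complete piece sum to its new contribution to $g$ minus its contribution in $x^*$, provided that $g$ is on its boundary. We may assume this by ending the sequence for $g\in\Gamma(U)$ just before $U$. The new contribution is nonnegative, so the complete pieces contribute at least $-\sum_{t\in J}y_t$. Every other piece in $J$ is an ancestor of the last piece before $J$. These pieces form a chain and contribute at least $-u_g$. This proves (\ref{eq:interval}).

By step 2), $\Delta\Phi_P\le-\sum_g\mu_g\Delta_{P,g}$ for the prices used at $P$. Thus (\ref{eq:account}) and Lemma~\ref{lem:price} give
\[
\Phi(x)\le\Phi(x^*)+5\delta V+\frac{23}{\delta}\sum_gu_g.
\]
The class of a composite piece lies in the boundaries of its children, so it has at most $50m$ counters. Hence $\sum_gu_g\le100\delta^2V$, which proves the result.
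\end{proof}

\subsection{General Programs}
We now apply Proposition~\ref{prop:few} at every node of a fixed hierarchy. Each counter takes part on a few levels only, and further down it is represented by its price alone.

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
Assume that $n\ge2$, and let
\[
\rho=\big\lceil\tfrac16\log_2(m+\log_2n)\big\rceil,\qquad H=22+\lceil2\log_2(1/\delta)\rceil.
\]
Give agent $e$ the weight $t_e+mV/n$, and let $t(P)$ be the weight of piece $P$. The total weight is at most $2mV$. Build a hierarchy by applying $\rho$ rounds of Lemma~\ref{lem:split} to every composite piece. A piece has at most $\nu=5^\rho$ children, and $\nu^2=O(m+\log n)$. A composite child has at most $2^{-\rho}$ times the weight of its parent. Hence composite pieces occur on at most $1+\log_2n$ levels.

A counter $g\in\partial P\cap\Gamma(U)$ is \emph{near} at $P$ if $d(P,U)\le H$, and \emph{far} otherwise. The near counters and those in $\Gamma(P)$ are \emph{active} at $P$. For $g\in\Gamma(U)$ with $U$ composite, let $u_g=2^{-\rho(H+1)}t(U)$. Such a class has at most $2m\nu$ counters, and $m^2\nu(1+\log_2n)\le2^{21\rho}$. Therefore
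\begin{equation}\label{eq:units}
\sum_gu_g\le4m^2\nu(1+\log_2n)2^{-\rho(H+1)}V\le\delta^2V.
\end{equation}

\emph{Algorithm.} The table of a composite piece $P$ has one entry for every choice of
\begin{itemize}
\item prices $\mu_g$ for the far counters,
\item a number $\hat V=2^lV/n\le4mV$ with an integer $l\ge0$, and
\item nonnegative multiples $z_g$ of $\delta\hat V/m$ for the near counters, with sum at most $\hat V$.
\end{itemize}
There are $(1/\delta)^{O(m)}O(\log(mn))$ choices. For each one we form a program whose agents are the children of $P$, whose options are their table entries, and whose counters are the active ones. Its objective is
\[
\Phi_P(y)+\sum_{g\text{ far}}\mu_gX_g(y)+2\sum_{g\text{ near}}|X_g(y)-z_g|,
\]
where the linear terms and the children's objectives are included in the option costs.

To decompose this program, select one agent in each child and restrict the given tree to these agents. By the second claim of Lemma~\ref{lem:split} the width is at most $m+2m$. We store the solution that Proposition~\ref{prop:few} returns for the traffic bound $\hat V$. Since $2^{O(\nu^2)}=2^{O(m)}n^{O(1)}$, the running time is as claimed. We return the best entry at the root.

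\emph{Replacements.} For $g\in\Gamma(U)$, consider the composite pieces $P'$ with $g\in\partial P'$ and $d(P',U)=H+1$. We treat all replacements at $P'$ and below it as a single step of Lemma~\ref{lem:price}, and use one price for $g$ throughout this step. The step changes $X_g$ by at most $t(P')\le u_g$. It decreases $X_g$ by at most the contribution of $P'$ in $x^*$. Let $s_g$ be the sum of these steps. By Lemma~\ref{lem:price} and (\ref{eq:units}),
\begin{equation}\label{eq:far}
\sum_P\sum_{g\text{ far}}\mu_g\Delta_{P,g}\ge2\sum_g|s_g|-O(\delta V),
\end{equation}
where $\mu$ denotes the prices used at $P$.

Let $y$ be the current candidate when $P$ is visited, and let $V_P$ be its traffic on the active counters. Choose $\hat V$ with $V_P\le\hat V\le2V_P+V/n$, and obtain $z_g$ by rounding $X_g(y)$ down. Then $\sum_{g\text{ near}}|X_g(y)-z_g|\le2\delta\hat V$. Replace $y$ by the entry for $(\mu,\hat V,z)$. Proposition~\ref{prop:few} and the triangle inequality give
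\begin{equation}\label{eq:step}
\Delta\Phi_P+\sum_{g\text{ far}}\mu_g\Delta_{P,g}+2\sum_{g\text{ near}}|\Delta_{P,g}|\le O(\delta\hat V).
\end{equation}

Let $E=\sum_g|s_g|+\sum_P\sum_{g\text{ near}}|\Delta_{P,g}|$. A counter $g$ is active on at most $H+1$ levels. The pieces on one such level are disjoint, and they contain all pieces at which $g$ is far. Just before their own replacements, they therefore contribute to $g$ a total of at most $X_g(x^*)+|s_g|$ plus the absolute values of its near changes. Consequently $\sum_PV_P\le(H+1)(V+E)$.

Summing (\ref{eq:step}) over the fewer than $n$ composite pieces, and using (\ref{eq:far}) and (\ref{eq:account}) with $\kappa=1$, we obtain
\[
\Phi(x)\le\Phi(x^*)-E+O(H\delta)(V+E).
\]
For $\delta$ below an absolute constant the coefficient of $E$ is negative, and the error is $O(\delta\log(1/\delta))V$. Running the algorithm with a small constant times $\delta^2$ in place of $\delta$ proves the theorem.
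\end{proof}

\section{Approximation Scheme for the JSS-ERM Problem}\label{sec:scheme}
The cost (\ref{eq:cost}) is not Lipschitz, and the error in Theorem~\ref{thm:dp} is additive. We use an equilibrium of a congestion game, of the kind studied in~\cite{JD}, to find the right scale for every job and every resource. We assume that $1/\eps$ is a sufficiently large integer and prove the ratio $1+O(\eps)$, which suffices. We let $M=\eps^{-3}$, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Rounding and a Reference Equilibrium}
Let $\underline C$ be the sum of the best completion times that the WDs could obtain if each were alone. A resource carries at most $N$ jobs, so the optimum lies in $[\underline C,N\underline C]$. Choose the unit of time so that $\underline C=N^2/\eps^2$.

Round every $T_i$ up to an integer, and every finite size up to the next element of
\[
\mathcal G=\{\lceil(1+\eps)^l\rceil:l=0,1,\dots\}.
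\]
A size $q$ becomes at most $(1+\eps)q+1$. By the triangle inequality, the square root of the optimum grows by at most a factor $1+\eps$ and an additive $3N$. This is at most a factor $1+4\eps$. By Lemma~\ref{lem:sqrt} it suffices to approximate the rounded instance. We denote its optimum by $\OPT$, so that $N^2/\eps^2\le\OPT=O(N^3/\eps^2)$.

Consider the game whose players are the jobs. A job $j$ of WD $i$ either selects a resource $r$ and pays $q_{j,r}Q_r$, or opts out and pays $T_i$.

\begin{lemma}\label{lem:eq}
An equilibrium of this game can be computed in time polynomial in $|I|$ and $1/\eps$. Its loads $\bar Q_r$ and its job costs $\gamma_j\ge1$ satisfy $\gamma_j\le q_{j,r}(\bar Q_r+q_{j,r})$ for all $j$ and $r$, and
\[
\|\bar Q\|^2\le W:=\sum_j\gamma_j\le4\,\OPT.
\]
\end{lemma}
\begin{proof}
The function $\frac12\sum_r(Q_r^2+\sum_{j\text{ on }r}q_{j,r}^2)$, plus the payments for opting out, is an exact potential. Start every job on the strategy that is best for it alone. The potential is then at most $2N\cdot\OPT$, and every improvement step lowers it by at least one.

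The bound on $\gamma_j$ is the equilibrium condition. Apply it with the resources of an optimal solution, and use $\gamma_j\le T_i$ for its local WDs. The Cauchy--Schwarz inequality gives $W\le\sqrt{W\cdot\OPT}+2\,\OPT$, and hence $W\le4\,\OPT$.
\end{proof}

Next, process the jobs in nonincreasing order of $\gamma_j$. Job $j$ \emph{reserves} the $\eps^{-2}$ unreserved resources on which its size is smallest. If fewer resources of finite size are left, it reserves all of those and we set $\sigma_j=\infty$. Otherwise $\sigma_j$ is its largest squared size on the resources it has reserved.

The \emph{scale} of $r$ is $\lambda_r=\max\{\bar Q_r,\lceil\sqrt{\gamma_j}\,\rceil\}$ if $r$ is reserved by $j$, and $\lambda_r=\bar Q_r$ if $r$ is unreserved. We have $\|\lambda\|^2\le W+4W/\eps^2$, so
\begin{equation}\label{eq:lambda}
\|\lambda\|\le5\sqrt{\OPT}/\eps.
\end{equation}
If $q_{j,r}^2<\sigma_j$, then $r$ was reserved by $j$ or by an earlier job. Thus
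\begin{equation}\label{eq:reserve}
q_{j,r}^2<\sigma_j\ \Longrightarrow\ \gamma_j\le\lambda_r^2.
\end{equation}

A \emph{draft} specifies the local WDs. Every job of the remaining WDs is either placed on a resource, declared \emph{solo}, or \emph{dropped}. The cost of the draft is
\[
\|Q\|^2+\sum_{i\text{ local}}T_i+\sum_{j\text{ solo}}\sigma_j+\frac1\eps\sum_{j\text{ dropped}}\gamma_j,
\]
where $Q$ is the load vector of the placed jobs.

\begin{lemma}\label{lem:draft}
A draft of cost $Y$ can be turned in polynomial time into decisions of cost at most $(1+\eps)^2Y$.
\end{lemma}
\begin{proof}
For $l=1,\dots,\eps^{-2}$, consider the set of the $l$-th reserved resources of the solo jobs. These sets are disjoint, so on one of them $Q$ has norm at most $\eps\|Q\|$. Place the solo jobs there. They use distinct resources, so their load vector $Q'$ has $\|Q'\|^2\le\sum\sigma_j$. Moreover,
\[
\|Q+Q'\|^2\le(1+\eps)(\|Q\|^2+\|Q'\|^2).
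\]

Now let every dropped job follow its equilibrium strategy. If it opts out, its WD computes locally at cost $T_i=\gamma_j$, and the other job of that WD is removed. The remaining dropped jobs have a load vector $Q''\le\bar Q$, so $\|Q''\|^2$ is at most the sum of their $\gamma_j$. The claim follows from $\|a+b\|^2\le(1+\eps)(\|a\|^2+\|b\|^2/\eps)$.
\end{proof}

\subsection{Reduction to a Counter Program}
To handle many similar resources we combine them into \emph{pools}, which are nonempty sets of resources. A \emph{routing graph} has the WDs, the resources and some pools as vertices. Every pool is adjacent to its members. Every WD is adjacent to some resources and pools, which we call its \emph{routes}. Viewing a resource as a one-element set, we define for a route $B$
\[
q_{j,B}=\max_{r\in B}q_{j,r},\qquad\lambda_B=\min_{r\in B}\lambda_r.
\]
In a \emph{routed draft} every placed job $j$ uses a route $B$ of its WD, is placed on some $r\in B$, and is counted with size $q_{j,B}$.

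\begin{proposition}\label{prop:route}
Consider a routing graph with a given tree decomposition in which every bag has at most $w_1$ WDs and resources, and at most $w_2$ pools. Suppose that every WD and every resource is adjacent to at most $w_2$ pools, and let $m=w_1+w_2\eps^{-1}\log(1/\eps)$. A draft can be computed in time $(1/\eps)^{O(m)}$ times a fixed polynomial in the input length. If there is a routed draft of cost $Y\le2\,\OPT$, the computed draft has cost at most $Y+O(\eps)\OPT$.
\end{proposition}
\begin{proof}
Call a pair of a job $j$ and a route $B$ of its WD \emph{admissible} if $\gamma_j\le\lambda_B^2$ and $\lambda_Bq_{j,B}\le M\gamma_j$. For such a pair
\begin{equation}\label{eq:adm}
\gamma_j\le2\lambda_Bq_{j,B}\qquad\text{and}\qquad q_{j,B}\le M\lambda_B.
\end{equation}
The first inequality follows from Lemma~\ref{lem:eq} if $q_{j,B}\le\lambda_B$, and from $\gamma_j\le\lambda_B^2$ otherwise. Resources and pools of scale zero occur in no admissible pair and are ignored.

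\emph{The benchmark.} We modify the routed draft in three steps. First, make every placed job with $q_{j,B}^2\ge\sigma_j$ solo. The cost does not increase, and by (\ref{eq:reserve}) the remaining placed jobs have $\gamma_j\le\lambda_B^2$.

Second, drop the placed jobs with $\lambda_Bq_{j,B}>M\gamma_j$. By (\ref{eq:lambda}), this costs at most
\[
\frac1{\eps M}\sum_r\lambda_rQ_r\le\eps^2\|\lambda\|\sqrt Y=O(\eps)\OPT.
\]
All pairs in use are now admissible.

Third, drop all jobs on resources with $Q_r>M\lambda_r$. By (\ref{eq:adm}), this costs at most $2\lambda_rQ_r/\eps\le Q_r^2$ for each such resource, so the total does not increase. We call the result the benchmark.

\emph{The program.} An admissible job of a pool $B$ has \emph{type} $0$ if $q_{j,B}\le\eps^2\lambda_B$, and type $q_{j,B}$ otherwise. By (\ref{eq:adm}) the positive types lie in $\mathcal G\cap(\eps^2\lambda_B,M\lambda_B]$, so a pool has $O(\eps^{-1}\log(1/\eps))$ types. The counters and functions are as follows.
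\begin{itemize}
\item Job $j$ has one counter, with function $(\gamma_j-X)^+/\eps$. To \emph{serve} $j$ means to add $\gamma_j$ to it.
\item Resource $r$ has one counter, with function $\min\{X^2/\lambda_r^2,MX\}$.
\item Every type of every pool has a demand counter $X$ and a supply counter $X'$, with function $2(X-X')^+/\eps$.
\end{itemize}
Every agent has an idle option, with no cost and no effect. The agents and their other options are as follows.
\begin{itemize}
\item An agent for WD $i$ can serve both its jobs at cost $T_i$.
\item An agent for job $j$ can serve it at cost $\sigma_j$, if this is finite.
\item An agent for an admissible pair $(j,B)$ can serve $j$ and add $\lambda_Bq_{j,B}$ to one more counter. This is the counter of $B$ if $B$ is a resource, and the demand counter of the type of $j$ if $B$ is a pool.
\item An agent for a pool $B$, one of its types $p$, and a member $r\in B$ selects an integer $z\in[0,M\lambda_r]$, which must be a multiple of $p$ if $p>0$. It adds $\lambda_Bz$ to the supply counter and $\lambda_rz$ to the counter of $r$.
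\end{itemize}

The counters of an agent belong to one vertex or to two adjacent vertices of the routing graph. Attach the agent to a bag that contains these vertices, and make the tree binary. This gives a decomposition of width $O(m)$.

We claim that $\sum_et_e=O(mM)(W+\|\lambda\|^2)$. The agents of the first two kinds contribute $O(W)$. An agent of job $j$ and a pool has $t_e\le2M\gamma_j$, and a supply agent of $r$ has $t_e\le2M\lambda_r^2$. There are $O(m)$ such agents per job and per resource. An agent of job $j$ and resource $r$ has $t_e\le2M\min\{\gamma_j,\lambda_r^2\}$. The edges between WDs and resources form a graph of treewidth below $w_1$, which can be oriented with outdegrees at most $w_1$. Charging every edge to its tail proves the claim.

The benchmark defines a solution in which supply equals demand, and whose objective is the cost of the benchmark. Its traffic is at most $W+3M\|\lambda\|^2$. We can therefore take
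\[
V=O(M)(W+\|\lambda\|^2)=O(\eps^{-5})\OPT.
\]
The program is $2M$-Lipschitz. Apply Theorem~\ref{thm:dp} to $\Phi/(2M)$ with $\delta=\eps^9$. It returns $x$ with $\Phi(x)\le Y+O(\eps)\OPT$.

\emph{From $x$ to a draft.} Make agents idle until every job is served at most once, giving priority to the agents of the WDs. This does not increase $\Phi$. Let $Z_r=X_r/\lambda_r$. If $Z_r>M\lambda_r$, make all agents of $r$ idle. This saves $MX_r$, while by (\ref{eq:adm}) the other functions grow by at most $2X_r/\eps$. Afterwards the function of every resource equals $Z_r^2$.

Drop the unserved jobs, which is paid for by their functions. It remains to place the jobs that are served through pools.

For a type $p>0$, a supply of $z$ at $r$ provides $z/p$ slots on $r$. Fill the slots and drop the surplus jobs. By (\ref{eq:adm}), the function of the type pays for them.

For type $0$, let $y$ be the total size of the jobs, let $z_r$ be the supplies, and let $z=\sum_rz_r$. Independently place every job on $r$ with probability $z_r/\max\{y,z\}$, and drop it with the remaining probability. The expected dropped size is $(y-z)^+$, which is again paid for.

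The load of $r$ now has mean at most $Z_r$ and variance at most $\eps^2\lambda_rZ_r$. The expected cost of the draft is thus at most $\Phi(x)+\eps^2\|\lambda\|\|Z\|$. Since $\|Z\|^2\le\Phi(x)$, this is $Y+O(\eps)\OPT$ by (\ref{eq:lambda}). The cost is quadratic in independent choices, so the method of conditional expectations makes this step deterministic.
\end{proof}

\subsection{Proofs of the Main Results}\label{sec:proofs}
By Proposition~\ref{prop:route} and Lemmas~\ref{lem:sqrt} and~\ref{lem:draft}, it remains to construct routing graphs that admit routed drafts of cost $(1+O(\eps))\OPT$. We use the following observation. Suppose that every job of an optimal solution is given a route that contains its resource, and whose size before rounding is at most $1+\eps$ times its own. Then a rounded size $q$ grows to at most $(1+\eps)^2q+1$. Since $N\le\eps\sqrt{\OPT}$, the norm of the load vector grows by $O(\eps)\sqrt{\OPT}$.

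\begin{proof}[Proof of Theorem~\ref{thm:main}]
A tree decomposition of the link graph of width at most $2w+1$ can be found in time $2^{O(w)}|I|$~\cite{Korhonen}. Let the links be routes. If $k=CS$, make every computing resource a route of every WD and add it to every bag. An optimal solution is then a routed draft, and $m=O(w+k)$.

Otherwise, let $F^s=\max_cF_c^s$, and ignore slices with $F^s=0$. In every slice, pool the resources with $F_c^s\ge(\eps/N)^2F^s$ according to the value of $\lfloor\log_{1+\eps}(F^s/F_c^s)\rfloor$. This gives $O(S\eps^{-1}\log(N/\eps))$ pools. Make them routes of every WD, add them to every bag, and add a leaf bag for each computing resource. Again $m=O(w+k)$.

The observation applies to the jobs on pooled resources. Move every other execution job to the fastest resource of its slice. Its old size is at most $\sqrt{\OPT}$, so its new size is at most $(1+\eps)^2(\eps/N)\sqrt{\OPT}+1$. These moves add $O(\eps)\sqrt{\OPT}$ to the norm of the load vector.
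\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
In both cases we pool the computing resources as above, which adds $O(\log(2N))$ to $m$.

(a) For every excluded minor and every integer $l\ge2$, the edges of the graph can be partitioned in polynomial time into $l$ sets, such that deleting any one set leaves treewidth $O(l)$~\cite{DHK}. Take $l=\eps^{-2}$. Delete each set in turn, use the remaining links as routes, and keep the best result. For one of the sets, the jobs that use its links in an optimal solution have $\sum\gamma_j\le\eps^2W$. Dropping them costs at most $4\eps\,\OPT$.

(b) We use shifted grids as in~\cite{Arora}. For $l=0,\dots,\bar l=\lfloor\log_2\Lambda\rfloor$, the \emph{cells} of level $l$ are the half-open cubes of side $2^l/\eps^2$ in a grid with origin $(\xi,\xi,\xi)$. We try every integer $0\le\xi<2^{\bar l}/\eps^2$ and keep the best result.

Divide each cell into $\lceil2\alpha/\eps^3\rceil^3$ equal subcubes. The APs of one type in one subcube form a pool, which is a route of every WD in the cell. The nonempty cells form a tree under a common root. Let the bag of a cell hold its own pools and those of its ancestors, and add a leaf bag for each WD and each AP. Then $m=O(\log(2N\Lambda))$, which gives the running time.

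Consider a link $(i,a)$ of an optimal solution with length in $[2^l,2^{l+1})$. For a uniformly random $\xi$, the grid of level $l$ separates its endpoints with probability at most $2\eps^2$ per axis. For some $\xi$, dropping the jobs of all separated links therefore costs at most $6\eps W$.

If the link is not separated, the pool of level $l$ that contains $a$ is a route of $i$. It has diameter at most $\eps2^l/\alpha$. By (\ref{eq:regular}), all its members offer WD $i$ a rate of at least $(1-\eps)R_{i,a}$. Since $(1-\eps)^{-1/2}\le1+\eps$, the observation applies.
\end{proof}

\subsection{Discussion and Practical Implications}
Condition (\ref{eq:regular}) holds for Shannon rates with path loss exponent $\alpha$, if APs of one type have equal bandwidth and noise power, and each WD has one transmit power. Indeed, increasing a distance by a factor $1+x$ multiplies the signal to noise ratio by at least $1-\alpha x$, and $\log(1+\cdot)$ is concave. The condition is vacuous, and thus allows arbitrary fading, if no link is longer than $\alpha$ times the smallest distance between APs of one type.

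Some restriction on both the links and the slices is needed. Minimizing the sum of squared loads under assignment restrictions is APX-hard~\cite{AERW}. With large local times, this problem can be encoded in the rates $R_{i,a}$ with $C=S=1$, or in the values $L_{i,s}$ with $A=C=1$. The first encoding also shows that Theorem~\ref{thm:main} applies to $\ell_2$ load balancing on unrelated machines. It gives a $(1+\eps)$-approximation in time $(1/\eps)^{O(w)}|I|^{O(1)}$, where $w$ is the treewidth of the job--machine graph.

The algorithm is centralized, and the constants in the exponents are large. Our results concern computational complexity, and we have not evaluated the algorithm numerically.

\section{Related Work}\label{sec:related}
Closest to this work is~\cite{JD}, from which we take the model, the square root rule and the use of a congestion game. There the equilibrium is the output of the algorithm. Here it supplies scales, and a fallback for a small part of the jobs. A reference solution plays a similar fallback role in~\cite{CA}, where the author considered capacitated clustering.

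Another line of work considers quadratic load costs. In~\cite{AE,MS} the authors obtained the factor $2$, up to an arbitrarily small error, by rounding convex and linear relaxations. In~\cite{IL} the authors obtained the factor $4/3$ for the sum of squared loads on unrelated machines, which is one stage of JSS-ERM without local computing. In~\cite{BW} the authors gave an approximation scheme for a fixed number of machine types, and our distinction between slots and small jobs follows that tradition. Unlike these works, we obtain the ratio $1+\eps$, under structural assumptions, for two coupled stages with an unbounded number of different resources.

A third line of work considers approximate dynamic programming. In~\cite{HS} the authors rounded the loads of a fixed number of machines, and in~\cite{JMS} the authors studied the makespan under bounded treewidth. In~\cite{Lampis} the author gave a general rounding technique with running time $(\eps^{-1}\log n)^{O(w)}n^{O(1)}$. These methods control the error of every load. Theorem~\ref{thm:dp} controls only the sum of the errors, so it does not subsume their results on the makespan. In exchange, the base of its exponential is independent of $n$.

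Several ingredients of our method are known. Keeping minimizers for a grid of linear objectives is used for convex Pareto sets~\cite{DY}. Steering a vector by prices goes back at least to~\cite{Blackwell}, and Lemma~\ref{lem:price} is in the spirit of Doob's upcrossing argument. The deletion step in Theorem~\ref{thm:ptas}(a) follows~\cite{Baker}. We are not aware of earlier work that combines buckets and prices to prevent the accumulation of rounding errors.

\section{Conclusion}\label{sec:conclusion}
We have given a deterministic approximation scheme for JSS-ERM whose running time is $(1/\eps)^{O(w+k)}$ times a fixed polynomial, and we have shown that under ETH the exponent cannot be sublinear in the treewidth $w$. For a fixed number of slices the method yields polynomial time approximation schemes for the two network classes of Theorem~\ref{thm:ptas}, with polynomially bounded $\Lambda$ in the second. The underlying pruning theorem concerns sums of Lipschitz functions of additive loads and is not specific to edge computing. We leave open whether the same running time can be achieved for the largest completion time.

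\end{document}
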